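\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[left=2.5cm, right=2.5cm, top=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Leaner Tensor Deli: Short Proofs for Low CP-Rank Tensor Completion via Random Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haselby, Iwen, Karnik, and Wang showed that an order-$d$ tensor of side length $n$ and CP-rank $r$ can, under mild assumptions, be recovered from $O(nr\log r+dnr)$ adaptive samples or $O(dnr^2\log n+nr\log^2 n)$ nonadaptive samples. Their proof rests on two matrix completion theorems and the matrix Chernoff inequality. We give a short proof that assumes none of these. It covers the most general form of both results, with the same algorithms and the same bounds. The adaptive result reduces to counting dimensions. The nonadaptive result needs in addition one matrix Bernstein estimate, which replaces the four concentration lemmas behind the nuclear norm step. If whole fibers may be sampled, then counting dimensions suffices in the nonadaptive case too, and gives $O(dnr^2\log r)$ samples.
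\end{abstract}

\section{Introduction}

Suppose that we may look at only a few entries of a tensor $\calT\in\R^{n_1\times\cdots\times n_d}$, $d\ge3$, and must then report all the others. If $\calT$ is a sum of $r$ rank one tensors, it is described by $r(n_1+\cdots+n_d)$ numbers, and one hopes that not many more samples are needed. The Tensor Deli algorithms of Haselby, Iwen, Karnik, and Wang \cite{deli} achieve a count that is nearly linear in the side lengths. The purpose of this paper is to prove their guarantees with as little machinery as possible.

\subsection{Notation and Preliminaries}

Let $\calT=[[A^{(1)},\ldots,A^{(d)}]]$ with factor matrices $A^{(k)}\in\R^{n_k\times r}$. We write $A=A^{(1)}$ and $B=A^{(2)}$, with columns $a_\ell$ and $b_\ell$, and $N=n_1+n_2$. The mode-$(1,2)$ slice of $\calT$ at a point $x=(x_3,\ldots,x_d)\in[n_3]\times\cdots\times[n_d]$ is
\begin{equation}\label{eq:slice}
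T_x=\sum_{\ell=1}^r w_\ell(x)\,a_\ell b_\ell^T,\qquad\text{where}\quad w_\ell(x)=\prod_{k=3}^d A^{(k)}_{x_k,\ell}.
\end{equation}
A \emph{$k$-line} is a set of $n_k$ points obtained by fixing every coordinate except $x_k$. The restriction of $w_\ell$ to a $k$-line is a multiple of $A^{(k)}_{:,\ell}$.

For a subspace $\calK\subseteq\R^n$, put $\lambda(\calK)=\max_i\|\proj_{\calK}e_i\|^2$. This quantity cannot increase on passing to a smaller subspace. The coherence of an $n\times r$ matrix of rank $r$ with column space $\calK$ is $\mu=\frac nr\lambda(\calK)$. Let $\calU$, $\calV$, and $\calW$ be the spans of the $a_\ell$, the $b_\ell$, and the $a_\ell b_\ell^T$. Since $\calW\subseteq\calU\otimes\calV$ and $\proj_{\calU\otimes\calV}=\proj_{\calU}\otimes\proj_{\calV}$,
\begin{equation}\label{eq:product}
\lambda(\calW)\le\lambda(\calU)\lambda(\calV).
\end{equation}
A set of coordinates \emph{determines} $\calK$ if the only vector of $\calK$ vanishing on it is zero. A \emph{$p$-random set} contains each coordinate independently with probability $\min\{p,1\}$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\dagger$ for the pseudoinverse. Logarithms are natural.

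\subsection{Prior Results}

\subsubsection{Low-Rank Matrix Completion}

Balcan and Zhang \cite{bz}, refining \cite{ks}, showed that $O(\mu_0n_2r\log(r/\delta))+n_1r$ adaptive samples complete a rank-$r$ matrix whose column space has coherence $\mu_0$. Their analysis uses the matrix Chernoff inequality. Recovery from whole random rows and columns is treated in \cite{hh}.

Chen \cite{chen} showed that nuclear norm minimization completes an incoherent matrix from $O(\mu_0Nr\log^2N)$ uniformly random entries. The proof follows the golfing scheme of Gross \cite{gross} and Recht \cite{recht} and uses four concentration lemmas: a near-isometry on the tangent space, and bounds in the spectral, entrywise, and row/column norms. Hariri \cite{hariri1} and Yan et al.\ \cite{yan} recently removed one logarithm by longer arguments.

\subsubsection{Low CP-Rank Tensor Completion}

Shah, Rao, and Tang \cite{srt} combined matrix completion of a few slices with simultaneous diagonalization. The adaptive order-$3$ method of \cite{sandwich} was extended in \cite{deli} to all orders and to nonadaptive sampling. The proof in \cite{deli} quotes \cite{bz} and \cite{chen} for the densely sampled slices and applies the matrix Chernoff inequality to the others. Completion from fibers is studied in \cite{sdl,cross}.

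\subsubsection{Jennrich's Algorithm}\label{sec:jennrich}

We recall this classical method \cite{lra} together with its proof. The input is $M_i=\sum_\ell g_\ell(i)a_\ell b_\ell^T$ for $i\in[s]$, where $A$ and $B$ have full column rank and the vectors $g_\ell\in\R^s$ are nonzero and pairwise nonproportional. Draw independent standard Gaussian vectors $u,v\in\R^s$, and form $M_u=\sum_iu_iM_i$ and $M_v=\sum_iv_iM_i$. Almost surely the ratios $\theta_\ell=\ip{u}{g_\ell}/\ip{v}{g_\ell}$ are defined, nonzero, and distinct, because each exception lies in the zero set of a nonzero polynomial. Then
\[
M_uM_v^\dagger=A\diag(\theta)A^\dagger\qquad\text{and}\qquad M_u^T(M_v^T)^\dagger=B\diag(\theta)B^\dagger.
\]
The nonzero eigenvalues of these matrices are the $\theta_\ell$, with eigenvectors $a_\ell$ and $b_\ell$ respectively. Matching eigenvalues yields each $a_\ell b_\ell^T$ up to scale.

\subsection{Main Contributions}

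We prove Theorems 5 and 6 of \cite{deli}, from which that paper derives all its other theorems. The algorithms, and hence the division of the proof into stages, are those of \cite{deli}. The simplification is in the probabilistic content, which we reduce to two lemmas and prove in full.

The first lemma says that a random set determines an incoherent subspace. It is proved by following a single integer, the dimension that remains undetermined. It replaces both the theorem of \cite{bz} and the matrix Chernoff step of \cite{deli}, with no loss in the bounds. This kind of coupon collector argument is known for leverage score sampling; see \cite{bta} and \cite[Section 3]{hariri2}. Support sizes were used for adaptive completion in \cite{rp}.

The second lemma is Chen's theorem. We keep the golfing scheme and Chen's idea of tracking rows and columns, but make two changes. First, we measure the error before projecting it onto the tangent space, in a norm that one Bernstein estimate shows to contract. (A related combined norm is used for nonconvex methods in \cite{cly}.) Second, we run the same iteration from every matrix unit, which makes the near-isometry lemma unnecessary. The matrix Bernstein inequality is the only result we import beyond elementary linear algebra and probability, and it is used only in this lemma.

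Section~\ref{sec:order3} explains the idea for order-$3$ tensors, and Section~\ref{sec:main} states the algorithms and theorems. Section~\ref{sec:fiber} gives a nonadaptive variant that needs only the first lemma. The theorems are proved in Appendix~\ref{sec:proofs} and the lemmas in Appendix~\ref{sec:lemmas}.

\section{Order-3 Tensors}\label{sec:order3}

For $d=3$, the method completes $s$ slices, extracts the matrices $a_\ell b_\ell^T$ from them, and finds the $r$ weights of each slice from a few of its entries. Every column of every slice lies in $\calU$, and every slice lies in $\calW$. Whenever the method fills in a column or a slice by solving linear equations, its guess lies in the same space as the truth and agrees with the truth on the sampled set. So the guess is right as soon as that set determines the space. How well the equations are conditioned plays no role.

Random sets determine these spaces for a simple reason. If $\mu(A)\le\mu_0$, then any $j$-dimensional subspace of $\calU$ is supported on at least a fraction $j/(\mu_0r)$ of the coordinates, and sampling one of those coordinates removes a dimension. Thus about $\mu_0r\log r$ samples determine $\calU$. If also $\mu(B)\le\mu_0$, then about $\mu_0^2r^2\log r$ samples determine $\calW$, by \eqref{eq:product}.

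For $d>3$ we need just one more fact: the rank one tensor $w_\ell$ can be rebuilt from one nonzero line in each direction.

\section{Main Results}\label{sec:main}

Algorithm~\ref{alg:deli} restates Algorithms 6 and 7 of \cite{deli} in our notation. In the nonadaptive version, all sample locations can be drawn before any entry is seen.

\begin{algorithm}[H]
\caption{Tensor Deli for Order-$d$ tensors \cite{deli}}\label{alg:deli}
\begin{enumerate}
\item Fix $S\subseteq[n_3]$ of size $s$. For $k=3,\ldots,d$, draw a set $Z_k$ of $m$ distinct $k$-lines uniformly at random (take all $k$-lines if there are fewer than $m$).
\item Complete $T_x$ for each $x$ that lies on a line of $Z_3$ and has $x_3\in S$.\\
\emph{Adaptive:} use Algorithm~\ref{alg:bz}.\\
\emph{Nonadaptive:} observe a $p$-random set of entries, where $p=c_0\mu_0r\log^2N/\min\{n_1,n_2\}$, and take the completion of least nuclear norm.
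\item For each line of $Z_3$, run Jennrich's algorithm on its $s$ completed slices. Pool the resulting matrices $a_\ell b_\ell^T$, discarding scalar multiples of those already found.
\item For each $k$ and each $x$ on a line of $Z_k$, observe $T_x$ on a set $L$ and solve \eqref{eq:slice} on $L$ for $w_1(x),\ldots,w_r(x)$.\\
\emph{Adaptive:} $L$ indexes $r$ independent rows of the Khatri--Rao product $A\odot B$, found once by pivoted QR.\\
\emph{Nonadaptive:} $L$ is a fresh $p_k$-random set, where $p_k=c_3\mu_0^2r^2\log n_k/(n_1n_2)$.
\item For each $\ell$ and $k$, let $f^{(k)}_\ell$ be the first nonzero restriction of $w_\ell$ to a line of $Z_k$. Divide $f^{(d)}_\ell$ by $\prod_{k=3}^{d-1}f^{(k)}_\ell(y_k)$, where $y_3,\ldots,y_{d-1}$ are the fixed coordinates of the line that gave $f^{(d)}_\ell$. Return the terms $a_\ell\circ b_\ell\circ f^{(3)}_\ell\circ\cdots\circ f^{(d)}_\ell$.
\end{enumerate}
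\end{algorithm}

\begin{algorithm}[H]
\caption{Adaptive completion of one slice \cite{bz}}\label{alg:bz}
\begin{enumerate}
\item Let $C$ be a matrix with no columns. Draw a set $\Lambda$ of $t=\lceil\mu_0r\log(r(r+1)/\delta)\rceil$ uniformly random row indices (take all rows if $t\ge n_1$).
\item For each column $y$ of the slice, observe $y_\Lambda$ and compute $\hat y=C(C_{\Lambda,:})^\dagger y_\Lambda$, which is $0$ if $C$ is empty. If $\hat y_\Lambda=y_\Lambda$, accept $\hat y$ as the column. Otherwise observe all of $y$, append it to $C$, and redraw $\Lambda$.
\end{enumerate}
\end{algorithm}

Throughout, $m$ is any positive integer and
\[
\varepsilon=(d-2)\,r\,\bigl(1-(1-z)^{d-3}\bigr)^m .
\]

\begin{theorem}[{\cite[Theorem 5]{deli}}]\label{thm:adaptive}
Let $\delta\in(0,1)$ and $z\in[0,1)$, and assume that
\begin{enumerate}
\item[(a)] $\mu(A^{(1)})\le\mu_0$,
\item[(b)] $\rank(A^{(1)})=\rank(A^{(2)})=r$,
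\item[(c)] any $s$ rows of $A^{(3)}$ form a matrix of Kruskal rank at least $2$,
\item[(d)] for $k\ge3$, no column of $A^{(k)}$ has more than $zn_k$ zeros.
\end{enumerate}
With probability at least $1-sm\delta-\varepsilon$, the adaptive version of Algorithm~\ref{alg:deli} returns the CP-decomposition of $\calT$ and the number of entries it observes is at most
\[
O\bigl(sm\mu_0n_2r\log(r/\delta)\bigr)+smn_1r+mr\sum_{k=3}^dn_k .
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem 6]{deli}}]\label{thm:nonadaptive}
Assume (a)--(d) and $\mu(A^{(2)})\le\mu_0$. Let $c_2>0$, $c_3>1$, and $c_0=600(c_2+5)$. The nonadaptive version of Algorithm~\ref{alg:deli} returns the CP-decomposition of $\calT$ with probability at least
\[
1-smN^{-c_2}-\varepsilon-mr\sum_{k=3}^dn_k^{-(c_3-1)} .
\]
With probability at least $1-e^{-h}$ it observes at most $eh$ entries, where
\[
h=c_0sm\mu_0r\max\{n_1,n_2\}\log^2N+c_3m\mu_0^2r^2\sum_{k=3}^dn_k\log n_k .
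\]
\end{theorem}

In \cite{deli}, $c_0$, $c_2$, and a factor $c_1$ in front of $smN^{-c_2}$ are unspecified absolute constants inherited from \cite{chen}. Here they are explicit, with $c_1=1$.

When $z=0$ we have $\varepsilon=0$, and the proof works for any choice of lines. Taking $m=1$ then gives Theorems 3 and 4 of \cite{deli}. We also have $\varepsilon=0$ in the order-$3$ case. For an $n\times\cdots\times n$ tensor with $s,m=O(1)$, the two sample counts are $O(\mu_0nr\log(r/\delta)+dnr)$ and $O(\mu_0nr\log^2n+d\mu_0^2nr^2\log n)$. The runtimes are checked in Appendix~\ref{sec:runtime}.

\section{Results for Fiber Sampling}\label{sec:fiber}

Nonadaptive recovery does not require nuclear norm minimization if the samples may be aligned. Form $I\subseteq[n_1]$ and $J\subseteq[n_2]$ from $t$ independent uniform draws each, and $L\subseteq[n_1]\times[n_2]$ from $t'$ such draws. The \emph{fiber version} of Algorithm~\ref{alg:deli} completes each slice $M$ in step 2 by the cross formula $M_{:,J}(M_{I,J})^\dagger M_{I,:}$, and uses this one set $L$ throughout step 4.

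\begin{theorem}\label{thm:fiber}
Assume (a)--(d) and $\mu(A^{(2)})\le\mu_0$. The fiber version observes at most $smtN+mt'\sum_{k=3}^dn_k$ entries, chosen nonadaptively, and returns the CP-decomposition of $\calT$ with probability at least
\[
1-2re^{-t/(\mu_0r)}-re^{-t'/(\mu_0r)^2}-\varepsilon .
\]
\end{theorem}

Since $2r\le N$, the choice $t=\lceil(c_2+1)\mu_0r\log N\rceil$ and $t'=\lceil c_3\mu_0^2r^2\log\min_{k\ge3}n_k\rceil$ attains the success probability of Theorem~\ref{thm:nonadaptive} and its order of sample complexity, with $\log N$ in place of $\log^2N$. For an $n\times\cdots\times n$ tensor with $s,m=O(1)$, failure probability $\delta+\varepsilon$ costs $O(d\mu_0^2nr^2\log(r/\delta))$ samples.

\appendix

\section{Proofs of Theorems~\ref{thm:adaptive}--\ref{thm:fiber}}\label{sec:proofs}

We prove Theorems~\ref{thm:adaptive} and \ref{thm:nonadaptive} together. By (b), each of $\calU,\calV,\calW$ has dimension $r$.

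\subsection{Completing $sm$ slices}

Consider Algorithm~\ref{alg:bz}. A column in the span of $C$ always passes the test, so the appended columns are linearly independent. Hence at most $r$ columns are appended, at most $tn_2+rn_1$ entries are observed, and at most $r+1$ sets $\Lambda$ are used. Draw these sets in advance. By Lemma~\ref{lem:count}, they all determine $\calU$ except with probability $(r+1)re^{-t/(\mu_0r)}\le\delta$. In that case each accepted $\hat y$ equals $y$, because $\hat y-y$ lies in $\calU$ and vanishes on $\Lambda$.

In the nonadaptive version, the column and row spaces of a slice lie in $\calU$ and $\calV$. So Lemma~\ref{lem:nuclear} applies with $\nu=\mu_0r/\min\{n_1,n_2\}$, and the slice is recovered except with probability $N^{-c_2}$.

\subsection{Learning $A^{(1)}$ and $A^{(2)}$ with Jennrich's algorithm}

Say that a line \emph{sees} $\ell$ if $w_\ell$ is not identically zero on it. By (d), at least a fraction $(1-z)^{d-3}$ of the $k$-lines see $\ell$, and removing lines that do not see $\ell$ only increases this fraction. So, except with probability $\varepsilon$,
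\begin{equation}\label{eq:sees}
\text{for every $k\ge3$ and every $\ell\in[r]$, some line of $Z_k$ sees $\ell$.}
\end{equation}
The $s$ completed slices on a line of $Z_3$ involve only the terms $\ell$ that the line sees. Their coefficient vectors $g_\ell$ are nonzero multiples of $A^{(3)}_{S,\ell}$. By (b) and (c), Section~\ref{sec:jennrich} applies to these terms. So by \eqref{eq:sees}, step 3 finds all $r$ matrices $a_\ell b_\ell^T$ up to order and scale. We relabel the terms and absorb the scales into $A^{(3)}$.

\subsection{Learning $A^{(3)},\ldots,A^{(d)}$ from linear systems}

Step 4 finds the true weights $w_\ell(x)$ whenever $L$ determines $\calW$. The adaptive $L$ does so by construction. In the nonadaptive version, \eqref{eq:product} gives $\lambda(\calW)\le\mu_0^2r^2/(n_1n_2)$. So by Lemma~\ref{lem:count}, each of the at most $mn_k$ sets drawn for mode $k$ fails with probability at most $rn_k^{-c_3}$.

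By \eqref{eq:sees}, each vector $f^{(k)}_\ell$ in step 5 exists, and it is a nonzero multiple of $A^{(k)}_{:,\ell}$. Before the division, therefore, $w_\ell=\gamma\,f^{(3)}_\ell\circ\cdots\circ f^{(d)}_\ell$ for some scalar $\gamma$. Restricting this identity to the line that gave $f^{(d)}_\ell$ shows that $\gamma\prod_{k=3}^{d-1}f^{(k)}_\ell(y_k)=1$. Thus step 5 returns the terms $a_\ell\circ b_\ell\circ w_\ell$ of $\calT$.

\subsection{Putting it all together}

Adding the failure probabilities above gives the bounds in both theorems. A successful adaptive run observes at most $sm(tn_2+rn_1)+mr\sum_{k\ge3}n_k$ entries, and $t=O(\mu_0r\log(r/\delta))$ since (c) forces $r\ge2$. The number of nonadaptive samples is at most a sum $\Xi$ of independent Bernoulli variables with $\E\,\Xi\le h$. Then $\E e^{\Xi}\le e^{(e-1)h}$, and Markov's inequality gives $\P\{\Xi\ge eh\}\le e^{-h}$. \qed

\subsection{Runtime of Algorithm~\ref{alg:deli}}\label{sec:runtime}

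We count operations as in \cite{deli}, with all $n_k=n$ and $s,m=O(1)$. Algorithm~\ref{alg:bz} computes at most $r$ pseudoinverses at cost $O(nr^2)$ each, and spends $O(nr)$ on each column. Step 3 works with $n\times n$ matrices of rank at most $r$ and costs $O(n^2r)$. Step 4 costs $O(n^2r^2)$ for the QR decomposition and then $O(r^2)$ for each of $O(dn)$ systems with a common matrix. The adaptive total is $O(n^2r^2+dnr^2)$. The nonadaptive version consists of at most $sm$ semidefinite programs and linear algebra of polynomial size, so it runs in polynomial time in the same sense as in \cite{deli}.

\subsection{Proof of Theorem~\ref{thm:fiber}}

By Lemma~\ref{lem:count} and \eqref{eq:product}, with the stated probability the sets $I,J,L$ determine $\calU,\calV,\calW$ and \eqref{eq:sees} holds. For a slice $M$, the error $M-M_{:,J}(M_{I,J})^\dagger M_{I,:}$ has its columns in $\calU$ and its rows in $\calV$, and it vanishes on $I\times J$. Since $I$ determines $\calU$, its columns indexed by $J$ vanish. Since $J$ determines $\calV$, all its rows vanish. So step 2 is correct, and steps 3--5 are correct as before. Step 2 observes at most $tN$ entries per slice and step 4 at most $t'$. \qed

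\section{Misc Lemmas}\label{sec:lemmas}

\begin{lemma}\label{lem:count}
Let $\calK\subseteq\R^n$ have dimension $r\ge1$ and $\lambda(\calK)\le\lambda$. A set of $t$ uniform draws from $[n]$, with or without replacement, fails to determine $\calK$ with probability at most $re^{-t/(n\lambda)}$. A $p$-random set fails with probability at most $re^{-p/\lambda}$.
\end{lemma}

\begin{proof}
Let $\calK_j$ consist of the vectors in $\calK$ that vanish at the first $j$ draws. In the identity
\[
\dim\calK_j=\sum_{i=1}^n\|\proj_{\calK_j}e_i\|^2
\]
each term is at most $\lambda$, so at least $\dim\calK_j/\lambda$ terms are nonzero. Their indices have not been drawn yet, and drawing any of them lowers the dimension by one. Hence $\E\dim\calK_{j+1}\le(1-\frac1{n\lambda})\,\E\dim\calK_j$. As $n\lambda\ge r\ge1$, we get
\[
\P\{\calK_t\ne0\}\le\E\dim\calK_t\le r\Bigl(1-\frac1{n\lambda}\Bigr)^t ,
\]
which gives the first claim. For the second, draw with replacement and let $t$ be Poisson with mean $pn$. The right side averages to $re^{-p/\lambda}$. Each index now appears independently with probability $1-e^{-p}\le\min\{p,1\}$, and enlarging the set can only help.
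\end{proof}

The next proof uses the matrix Bernstein inequality \cite[Theorem 1.6]{tropp}. It states that if $X_1,X_2,\ldots$ are finitely many independent mean zero $d_1\times d_2$ random matrices with $\|X_a\|\le\rho$, and both $\|\sum_a\E X_aX_a^T\|$ and $\|\sum_a\E X_a^TX_a\|$ are at most $\sigma^2$, then for $\tau>0$,
\begin{equation}\label{eq:bernstein}
\P\Bigl\{\Bigl\|\sum_aX_a\Bigr\|\ge\tau\Bigr\}\le(d_1+d_2)\exp\Bigl(-\frac{\tau^2/2}{\sigma^2+\rho\tau/3}\Bigr).
\end{equation}

\begin{lemma}[Chen \cite{chen}]\label{lem:nuclear}
Let $P$ and $Q$ be the orthogonal projections onto the column and row spaces of $M\in\R^{n_1\times n_2}$. Let $\nu,c>0$, and suppose that $\|Pe_i\|^2\le\nu$ and $\|Qe_j\|^2\le\nu$ for all $i,j$. Let $\Omega$ be a $p$-random set of entries with $p\ge600(c+5)\nu\log^2N$. With probability at least $1-N^{-c}$, every nonzero $H$ that vanishes on $\Omega$ satisfies $\|M+H\|_*>\|M\|_*$.
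\end{lemma}

\begin{proof}
We may assume $p<1$. As in \cite{clmw}, write $\Omega$ as a union of $R=\lceil\log_2N\rceil\le2\log N$ independent $q$-random sets $\Omega_1,\ldots,\Omega_R$. Here $(1-q)^R=1-p$, so $q\ge p/R\ge300(c+5)\nu\log N$. On $n_1\times n_2$ matrices, define an orthogonal projection, random linear maps, and a norm by
\begin{gather*}
\Pi E=PE+EQ-PEQ,\qquad (\Phi_kE)_{ij}=\bigl(1-q^{-1}\mathbf 1\{(i,j)\in\Omega_k\}\bigr)(\Pi E)_{ij},\\
\|E\|_\diamond=\max_{i,j}\bigl\{\|E\|,\ \nu^{-1/2}\|e_i^TEQ\|,\ \nu^{-1/2}\|PEe_j\|\bigr\}.
\end{gather*}

\emph{Step 1: one estimate.} We claim that for each fixed $E$,
\begin{equation}\label{eq:contract}
\P\bigl\{\|\Phi_kE\|_\diamond>\tfrac14\|E\|_\diamond\bigr\}\le(N+1)N^{-c-4}.
\end{equation}
Scale so that $\|E\|_\diamond=1$. The matrix $PE$ has columns of norm at most $\sqrt\nu$, rows of norm at most $\|Pe_i\|\|E\|\le\sqrt\nu$, and entries of size at most $\|Pe_i\|\|PEe_j\|\le\nu$. The same three bounds hold for $EQ$ by symmetry, and for $PEQ$ because $\|E\|\le1$. So $Y=\Pi E$ has rows and columns of norm at most $3\sqrt\nu$ and entries of size at most $3\nu$.

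The multipliers $\xi_{ij}=1-q^{-1}\mathbf 1\{(i,j)\in\Omega_k\}$ are independent with mean zero, $|\xi_{ij}|\le1/q$, and $\E\xi_{ij}^2\le1/q$. By definition, $\|\Phi_kE\|_\diamond$ is the largest norm among the $N+1$ sums
\[
\sum_{i,j}\xi_{ij}Y_{ij}\,e_ie_j^T,\qquad
\sum_j\xi_{ij}Y_{ij}\frac{Qe_j}{\sqrt\nu}\quad(i\in[n_1]),\qquad
\sum_i\xi_{ij}Y_{ij}\frac{Pe_i}{\sqrt\nu}\quad(j\in[n_2]).
\]
In each sum, $\xi_{ij}Y_{ij}$ multiplies a matrix or vector of norm at most $1$, so we may take $\rho=3\nu/q$. We may also take $\sigma^2=9\nu/q$. Indeed, the two variance matrices of the first sum are diagonal, with entries at most $\|Y_{i,:}\|^2/q$ and $\|Y_{:,j}\|^2/q$, and for the vector sums these same quantities bound $\sum_a\E\|X_a\|^2$. By \eqref{eq:bernstein}, each sum exceeds $\frac14$ in norm with probability at most $Ne^{-q/(296\nu)}\le N^{-c-4}$. This proves \eqref{eq:contract}.

\emph{Step 2: iteration.} For a matrix with compact SVD $U\Sigma V^T$, let its sign be $UV^T$, with $\sgn0=0$. Let $E_0$ be either $\sgn M$ or one of the matrix units $e_ie_j^T$. In each case $\|E_0\|_\diamond\le1$, by the hypothesis on $P$ and $Q$. Put $E_k=\Phi_kE_{k-1}$. Since $E_{k-1}$ is independent of $\Omega_k$, we can apply \eqref{eq:contract} at every step. As $(n_1n_2+1)\cdot R\cdot(N+1)\le\frac{N^2}2\cdot N\cdot2N=N^4$, a union bound shows that with probability at least $1-N^{-c}$,
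\[
\|E_k\|\le4^{-k}\qquad\text{for all $k\le R$ and all choices of $E_0$.}
\]

\emph{Step 3: uniqueness.} On this event, let $H\ne0$ vanish on $\Omega$. Put $H^\perp=H-\Pi H=(\mathbf I-P)H(\mathbf I-Q)$ and
\[
\beta=4^{-R}\|\Pi H\|_*+\tfrac13\|H^\perp\|_*>0 .
\]
The matrices $\Pi E_{k-1}$ and $E_k$ agree outside $\Omega$, so
\[
\ip{E_{k-1}}{\Pi H}=\ip{\Pi E_{k-1}}{H}=\ip{E_k}{H}=\ip{E_k}{\Pi H}+\ip{E_k}{H^\perp}.
\]
Summing over $k=1,\ldots,R$ and using $|\ip{E}{F}|\le\|E\|\|F\|_*$ gives $|\ip{E_0}{\Pi H}|\le\beta$ for every choice of $E_0$.

The matrix units show that each entry of $\Pi H$ has size at most $\beta$. Hence $\|\Pi H\|_*\le n_1n_2\beta\le4^{R-1}\beta$, and the definition of $\beta$ forces $\|H^\perp\|_*\ge\frac94\beta$. Finally, $M$ and $H^\perp$ have orthogonal column spaces and orthogonal row spaces, so $\sgn M+\sgn H^\perp$ has norm at most $1$. Pairing it with $M+H$ and using the choice $E_0=\sgn M$, we obtain
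\[
\|M+H\|_*\ge\|M\|_*+\ip{\sgn M}{\Pi H}+\|H^\perp\|_*\ge\|M\|_*-\beta+\tfrac94\beta>\|M\|_* .\qedhere
\]
\end{proof}

\end{document}
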